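# The Diversity Cost of Edit-Robust Watermarks for Memoryless Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Shang recently used probabilistic automata to give an edit-robust watermark exponential generation diversity. We determine how much further diversity can be raised when the language model draws tokens independently from a fixed distribution. The *diversity loss* of a watermark is its average KL divergence from the model given the key. For a perfectly distortion-free scheme, this is the entropy that the key removes.

Consider an editor who sees one text of length $n$, does not know the key, and makes $\gamma n$ edits. Let the false positive and miss probabilities be $e^{-a}\le e^{-b}\le e^{-6}$. For small fixed $\gamma$ and sufficiently large $n/a$, the optimal loss is $\Theta(a+\gamma b\log(n/b))$. A polynomial-size probabilistic automaton attains this bound. The lower bound holds for every scheme, against a single polynomial-size editor. Its main ingredient is a random edit procedure of small constant rate that leaves every function of a random string with only polynomially small correlation to the result. For worst-case edits, the optimal loss is $\Theta(\gamma^2n)$.

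## 1 Introduction

A watermark makes generated text recognizable by correlating it with a secret key. A distortion-free watermark preserves the model's distribution on average over the key, but its outputs become less varied once the key is fixed. The cyclic scheme of Kuditipudi et al. (2024) is an extreme case: a key of length $\lambda$ allows only $\lambda$ responses to a prompt.

Our starting point is the scheme WEPA of Wang and Shang (2025). It replaces the cycle by an automaton of out-degree $d$, which raises the count to $\lambda d^n$, and it detects through edit distance. On the uniform model with $q>d$ tokens, this count is still exponentially smaller than $q^n$. We ask how much of this gap is forced by robustness to edits.

We answer this question, up to constant factors in the loss, for every fixed memoryless model. The edit rate $\gamma$ is small and fixed, the text is long, and the error probabilities are $e^{-a}\le e^{-b}$. Section 3 gives the exact range.

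- **A construction.** An automaton that consults the key only in a few short bursts has loss $O(a+\gamma b\log(n/b))$ against editors who see one text and no key (Theorem 1). On the uniform model with constant error probabilities, its entropy given the key is that of $q^n/n^{O(\gamma)}$ equally likely texts.

- **A matching lower bound.** Every scheme has loss $\Omega(a+\gamma b\log(n/b))$, whether or not it is distortion-free, finite-state or efficient (Theorem 3). Against substitutions alone, the optimal loss is $\Theta(a)$. Insertions and deletions therefore force a loss that grows with the length of the text, even at fixed error probabilities.

- **A mixing theorem for edit distance.** A reversible Markov kernel on strings of length $m$ can make $\varepsilon m$ edits on average and have all nontrivial eigenvalues at most $m^{-\Omega(\varepsilon)}$ (Theorem 4).

- **Worst-case edits.** If every nearby text must be detected, as in Wang and Shang's definition of robustness, the optimal loss is $\Theta(\gamma^2n)$ for $1\le a\le c\gamma^2n$ (Theorem 5).

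## 2 Related work

**Watermarking and diversity.** Huang et al. (2023) characterize optimal error probabilities and express robust watermarking as a linear program. Gloaguen et al. (2026) study the tradeoff between quality, diversity and power. Li et al. (2026) make the entropy removed by the key a design parameter. Sander et al. (2026) show that detection evidence cannot exceed this entropy, which is the principle behind the term $a$ in our bound. To our knowledge, no earlier lower bound on this entropy grows with $n$ at fixed error probabilities against editors without the key.

**Codes for edits.** Pseudorandom codes (Christ and Gunn, 2024; Golowich and Moitra, 2024; Christ et al., 2025) provide diversity in a computational sense. Our lower bound applies to their actual entropy. Wang et al. (2026) analyze a multiscale oblivious deletion channel whose degree-$j$ part has squared Hilbert–Schmidt norm $O(\log^2 n)^j$ over a fixed alphabet. The first step of our Lemma 6 is a continuous-time counterpart of that estimate. Such a channel leaves token counts with constant correlation, so Theorem 4 also needs text-dependent moves and a recursion. Wang et al. also hide packets at random positions, as our construction does.

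**Geometry of edit distance.** Khot and Naor (2006) and Krauthgamer and Rabani (2009) combine bit flips with shifts to prove nonembeddability into $\ell_1$. The latter obtain a factor $\Omega(\log m)$ from an inequality for Boolean functions. Andoni and Krauthgamer (2010) obtain $\Omega(\log m/\log\log m)$ for squared $\ell_2$. Our proof gives a spectral gap $\Omega(\log m)$ for all real functions under a product measure. The worst-case $\ell_1$ distortion is now known to be much larger (OpenAI, 2026), but our editor must work under the model's own distribution.

## 3 Preliminaries

The model emits independent tokens from a distribution $\pi$ with finite support $\mathcal V$, where $q=|\mathcal V|\ge2$. Write $\eta=H(\pi)$, and write $\pi(u)$ for the probability of a string $u$. Logarithms are natural, and $d(\cdot,\cdot)$ is the unit-cost Levenshtein distance. Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $\pi$ unless stated otherwise.

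**Definition 1 (Diversity Loss).** A scheme of length $n$ consists of a random key $\mathsf{sk}$, a distribution $\mu_{\mathsf{sk}}$ of the text $X\in\mathcal V^n$, and a detector $\mathsf{Detect}_{\mathsf{sk}}$ on $\mathcal V^*$. Its diversity loss is
$$D=\mathbb E_{\mathsf{sk}}\,\mathrm{KL}(\mu_{\mathsf{sk}}\,\|\,\pi^n).$$
The scheme is *perfectly distortion-free* if $\mathbb E\mu_{\mathsf{sk}}=\pi^n$. In that case, and also whenever $\pi$ is uniform, $D=n\eta-H(X\mid\mathsf{sk})$.

We use entropy because the number of possible outputs can be inflated by outputs of negligible probability.

**Definition 2 (Soundness and Robustness).** A scheme is *$a$-sound* if each fixed string is accepted with probability at most $e^{-a}$ over the key. A *$\gamma$-editor* is a randomized map $\mathcal E$, with its own independent randomness, such that always $d(x,\mathcal E(x))\le\gamma n$. A scheme is *$(\gamma,b)$-robust* if, for every $\gamma$-editor, $\mathcal E(X)$ is rejected with probability at most $e^{-b}$.

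Theorems 1 and 3 concern the range
$$0<\gamma\le\gamma_0,\qquad 6\le b\le a\le n/N_\gamma. \tag{1}$$
Here $\gamma_0$ is a small constant, and $N_\gamma$ is sufficiently large in terms of $\pi$ and $\gamma$. We write $\ell=\log(n/b)$, so $\ell\ge\log N_\gamma$ is also large.

We use three standard facts.

**(F1)** For distributions $P,Q$ and a function $\phi$, we have $\mathbb E_P\phi\le \mathrm{KL}(P\|Q)+\log\mathbb E_Qe^{\phi}$. In particular, $Q(F)\le e^{-a}$ implies $P(F)\le(\mathrm{KL}(P\|Q)+\log2)/a$.

**(F2)** An integer random variable with $\mathbb E|\xi|\le t$, where $t\ge1$, has entropy at most $1+\log 3t$.

**(F3)** (Marton, 1986.) Given $\mu$ on $\mathcal V^m$, draw $(X_t,X_t^*)$ successively from a maximal coupling of $\mu(\cdot\mid X_{<t})$ and $\pi$. Then $X\sim\mu$ and $X^*\sim\pi^m$. Their expected Hamming distance is at most $\sqrt{m\,\mathrm{KL}(\mu\|\pi^m)/2}$.

For comparison, loss $O(a)$ suffices against substitutions. Let the key prescribe a token drawn from $\pi$ at one random position in each of $k=\Theta(a)$ equal segments. Accept if at least a fraction $(1+\max\pi)/2$ of these positions match. Hoeffding's inequality bounds both errors, and $D=k\eta$. The matching bound $D=\Omega(a)$ follows from (F1).

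## 4 Constructing diverse watermarks from short bursts

**Theorem 1.** *In the range (1), there is a perfectly distortion-free, $a$-sound, $(\gamma,b)$-robust scheme with*
$$D=O\big(a+\gamma b\log(n/b)\big).$$
*For each key, its text is generated by a probabilistic automaton with $n^{O(1)}$ states. Detection takes $n^{O(1)}$ arithmetic operations.*

### 4.1 The burst automaton

As in WEPA, a pointer moves randomly along a key string. We give the jumps a polynomial tail. Two consecutive jumps can then be merged at constant cost in log-probability, so each edit destroys only a constant amount of evidence.

Let $\nu(1)=1-\theta$, and spread the remaining mass $\theta$ over $g\ge2$ in proportion to $g^{-4}$. Fix $\theta>0$ so small that $\nu$ has mean at most $2$ and
$$h_2(\theta)+\theta\eta+H(\nu)\le\eta/4, \tag{2}$$
where $h_2$ is the binary entropy.

The automaton holds a string $z\sim\pi^\lambda$ and a pointer that starts at $0$. In each step it does one of the following.

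- With probability $\theta$, it emits a fresh token from $\pi$ and leaves the pointer in place.
- Otherwise, it advances the pointer by $g\sim\nu$ and emits the token of $z$ at the new position. Beyond position $\lambda$, it emits a fresh token.

Let $P_z(u)$ be the probability that the output begins with $u$, and define the score $S_z(u)=\log(P_z(u)/\pi(u))$. No token of $z$ is emitted twice, so
$$\mathbb E_zP_z(u)=\pi(u),\qquad \mathbb E_z e^{S_z(u)}=1\qquad\text{for every string }u. \tag{3}$$
A *burst* is the first $w$ tokens of the output. Let $I(w)$ be its expected score, over both $z$ and the walk.

**Lemma 2.** *There is a constant $C_1$ for which the following hold.*

1. *For all $z,u,v$, we have $|S_z(u)-S_z(v)|\le C_1d(u,v)$.*
2. *We have $I(w+1)\le I(w)+\eta$, and $I(w)\ge w\eta/2$ for $w\le\lambda/8$.*
3. *For $1\le w\le\lambda/8$, the score of a burst has variance $O(\lambda\log^2\lambda)$.*

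### 4.2 Generation and detection

Set
$$k=64\lceil b\rceil,\qquad s=\ell+2a/k,\qquad \lambda=8\lceil4s/\eta\rceil,\qquad C_2=2+80C_1/\eta,$$
and take $\gamma_0\le\min(1/C_2,1/16)$. Let $w$ be the least integer with $I(w)\ge(1+C_2\gamma)s$. Lemma 2 gives $w\le\lambda/8\le5s/\eta$. Since $kw=O(b\ell+a)$, we have $kw\le n$ in the range (1). Put $M=\lfloor n/(kw)\rfloor\ge n/(2kw)$.

**Generation.** The key consists of independent strings $z^1,\dots,z^k\sim\pi^\lambda$. Divide the first $kMw$ positions into $k$ blocks, each made of $M$ slots of length $w$. In block $i$, choose a slot uniformly and fill it with a burst from $z^i$. Draw all other tokens from $\pi$.

**Detection.** Reject $y$ if $|y|>2n$. Otherwise, accept if there are indices $i_1<\dots<i_{k/2}$ and disjoint substrings $v_1,\dots,v_{k/2}$ of $y$, in left-to-right order, such that
$$1\le|v_j|\le2w\quad\text{and}\quad S_{z^{i_j}}(v_j)\ge(1+\gamma)s\qquad\text{for all }j.$$

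A burst removes about $I(w)$ nats of entropy, while its random location restores about $\log M$. We have chosen $w$ so that the two nearly cancel. Lemma 2 and Theorem 1 are proved in Appendices B.1 and B.2.

## 5 Limits on the diversity of edit-robust watermarks

**Editors without the key.** The construction is optimal among all schemes.

**Theorem 3.** *In the range (1), there is a $\gamma$-editor $\mathcal E$, depending only on $\pi,\gamma,n,b$, with the following property. Every $a$-sound scheme that rejects $\mathcal E(X)$ with probability at most $e^{-b}$ has*
$$D=\Omega\big(a+\gamma b\log(n/b)\big).$$
*The editor is a circuit of size $n^{O(1)}$ that uses fair coins and samples from $\pi$.*

The editor does not know which statistic carries the watermark. It therefore weakens all statistics at once, using the next theorem. Norms are taken in $L^2(\pi^m)$.

**Theorem 4.** *There is a constant $\kappa\in(0,1]$ such that, for all sufficiently large $m$ and all $\varepsilon\in(0,1]$, some Markov kernel $A$ on $\mathcal V^m$, reversible for $\pi^m$, has the following properties. Here $X\sim\pi^m$.*

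1. *$\mathbb E\,d(X,A(X))\le\varepsilon m$.*
2. *$\|Af\|\le m^{-\kappa\varepsilon}\|f\|$ for every mean-zero function $f$.*
3. *A circuit of size $m^{O(1)}$, using fair coins and samples from $\pi$, realizes a kernel $\tilde A$ with $\mathbb E_X\mathrm{TV}(A(X,\cdot),\tilde A(X,\cdot))\le m^{-5}$.*

Substitutions alone cannot achieve this for small $\varepsilon$, since some coordinate would keep correlation $1-O(\varepsilon)$.

The proof, in Appendix B.3, alternates two operations. Insertions and deletions at all scales leave only a few slowly decaying functions. Each of these is then rerandomized with few substitutions. The resulting chain serves as the block chain at the next scale.

Appendix B.4 deduces Theorem 3. Roughly, the editor needs one lucky coin toss for each $\Theta(\gamma\ell)$ nats of loss. The miss probability is therefore at least $\exp(-O(1+D/(\gamma\ell)))$.

**Worst-case edits.** Call a scheme *worst-case $\gamma$-robust* if, for every key, it accepts every string within distance $\gamma n$ of the support of $\mu_{\mathsf{sk}}$. This is Wang and Shang's definition, except that they normalize by the longer of the two strings. The difference changes $\gamma$ by a factor of at most $1/(1-\gamma)$.

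**Theorem 5.** *Every $a$-sound, worst-case $\gamma$-robust scheme has $D\ge2(1-e^{-a})^2\gamma^2n$. Conversely, for $\gamma\le\gamma_0$ and $n\ge\gamma^{-2}$, some perfectly distortion-free, worst-case $\gamma$-robust scheme is $\Omega(\gamma^2n)$-sound and has $D=O(\gamma^2n)$. Its text is generated by a probabilistic deterministic automaton with $n^{O(1)}$ states.*

The proof is in Appendix B.5.

## 6 Conclusion

On a memoryless model, edit robustness has an unavoidable cost in diversity. At fixed error probabilities, it is $\Theta(\gamma\log n)$ nats against an editor who sees one text and no key, and $\Theta(\gamma^2n)$ nats against worst-case edits. In both cases, polynomial-size automata are optimal up to a constant factor among all schemes.

## A Limitations

The model is memoryless and does not change with $n$. The lower bounds constrain any scheme that must work on such a model, but we prove no characterization for general autoregressive models. The scheme of Theorem 1 is not claimed to be undetectable, or to resist an editor who has seen many texts under one key. The editor of Theorem 3 is a nonuniform circuit. The constants, especially $N_\gamma$, are far too large to give estimates at practical lengths.

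## B Proof of technical results

### B.1 Proof of Lemma 2

**Part 1.** Index matrices by pointer positions $j\ge0$. Let $G(j,j+g)=\nu(g)$. For a token $x$, let $E_x$ be diagonal, with entry $\mathbf 1[z_j=x]$ for $1\le j\le\lambda$ and $\pi(x)$ elsewhere. Put
$$T_x=\theta\pi(x)I+(1-\theta)GE_x,\qquad\text{so that}\qquad P_z(u)=(T_{u_1}\cdots T_{u_{|u|}}\mathbf 1)(0).$$
For some constant $C_0\ge1$,
$$(\nu*\nu)(g)\le2\max_{g'\ge g/2}\nu(g')\le C_0\nu(g).$$
Thus $G^2\le C_0G$ entrywise.

We claim that $G\phi\le C_0\phi$ for every vector $\phi=T_{v_1}\cdots T_{v_t}\mathbf 1$. This holds for $\phi=\mathbf 1$. If it holds for $\phi$, then
$$GT_x\phi=\theta\pi(x)G\phi+(1-\theta)G^2E_x\phi\le C_0T_x\phi,$$
which proves the claim by induction.

It follows that $\theta\pi(x)\phi\le T_x\phi\le C_0\phi$. Multiplying on the left by the nonnegative matrices of a prefix shows that an insertion or deletion changes $S_z$ by $O(1)$. A substitution is a deletion followed by an insertion.

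**Part 2.** By (3), a burst $u$ has law $\pi^w$, so $I(w)=w\eta-H(u\mid z)$. The last entropy is nondecreasing in $w$, which gives the first claim.

Record each step by its fresh token if the pointer stays, and by its jump length otherwise. By (2), the record has entropy at most $w\eta/4$. Together with $z$, it determines $u$ unless the pointer passes $\lambda$. By Markov's inequality, that event has probability at most $2w/\lambda\le1/4$, and it leaves entropy at most $w\eta$. Hence $H(u\mid z)\le w\eta/2$.

**Part 3.** Let $V=zu$ be the concatenation, and let $P$ be its law. Then
$$S_z(u)=\log P(V)-\log\pi(z)-\log\pi(u).$$
The last two terms have variance $O(\lambda)$.

Generate $V$ from independent variables $\omega_1,\dots,\omega_{w+\lambda}$. For $t\le w$, the variable $\omega_t$ describes step $t$. It is either a fresh token, or a jump length $g$ with $g$ tokens from $\pi$, of which the last is emitted. The other $\omega_t$ are single tokens from $\pi$. Concatenate the tokens of the jumps, append these single tokens, and let $z$ be the first $\lambda$ tokens. This gives $(z,u)$ the correct law.

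Resample one $\omega_t$ to obtain $V'$, and put $R=d(V,V')$. Then $\mathbb ER^2=O(1)$, because $\nu$ has a finite second moment. For some $K=O(\lambda)$, at most $K^r$ strings of length $\lambda+w$ lie at distance $r$ from a given one.

Let $\Delta=\log P(V')-\log P(V)$. Since $\Pr[V=v,V'=v']\le P(v)$, for $t\ge0$ we have
$$\Pr[\Delta>R\log2K+t]\le\sum_{r\ge1}\sum_{v'}K^r(2K)^{-r}e^{-t}P(v')=e^{-t}.$$
So $\mathbb E(\Delta^+)^2=O(\log^2\lambda)$. The Efron–Stein inequality bounds $\mathrm{Var}\log P(V)$ by the sum of these $w+\lambda$ quantities. ∎

### B.2 Proof of Theorem 1

Since $s\ge\log N_\gamma$, each quantity below of order $O(\sqrt s\log s)$ is at most $\gamma s/3$.

**Distortion-freeness and size.** By (3), $X\sim\pi^n$ even conditionally on the chosen slots. The automaton needs to store only the text position, the current block's chosen slot, and the pointer capped at $\lambda+1$. The forward algorithm computes the scores, and dynamic programming finds the required substrings.

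**Soundness.** Fix $y$ with $|y|\le2n$. The number of choices of indices and substrings is at most
$$2^k\binom{2n}{k/2}(2w)^{k/2}\le(32ewn/k)^{k/2}\le e^{(\ell+\gamma s)k/2}.$$
By (3), Markov's inequality and the independence of the $z^i$, each choice passes with probability at most $e^{-(1+\gamma)sk/2}$. The union bound gives $e^{-(s-\ell)k/2}=e^{-a}$.

**Robustness.** Call a burst *weak* if its score is below $I(w)-\gamma s$. By Lemma 2 and Chebyshev's inequality, each burst is weak with probability at most $1/8$, independently of the others.

Let $Y=\mathcal E(X)$, and fix an optimal alignment as a function of $(X,Y)$. It assigns disjoint, ordered substrings of $Y$ to the slots, with distances summing to at most $\gamma n$. Call a slot *damaged* if its distance exceeds $16\gamma w$. At most $n/(16w)\le kM/8$ slots are damaged.

The chosen slots are independent of $(X,Y)$. Conditionally on $(X,Y)$, the number of damaged bursts is therefore a sum of $k$ independent indicators with total mean at most $k/8$.

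By Hoeffding's inequality, at most $k/4$ bursts are weak and at most $k/4$ are damaged, except with probability $2e^{-k/32}\le e^{-b}$. Each remaining burst gives a substring of length at most $2w$ and score at least
$$I(w)-\gamma s-16C_1\gamma w\ge(1+\gamma)s.$$
The detector then accepts.

**Loss.** Given its key string $z$, a block with slots $u_1,\dots,u_M$ has density $M^{-1}\sum_je^{S_z(u_j)}$ with respect to the model. Given $z$, each unchosen slot contributes a term of mean $1$. Let $S$ be the score of the burst. Jensen's inequality bounds the loss of the block by
$$\mathbb E\log(1+e^S/M)\le\log2+(I(w)-\log M)^++\sqrt{\mathrm{Var}\,S}.$$
Here $I(w)\le(1+C_2\gamma)s+\eta$ and $\log M\ge\ell-\log(256w)$. The block therefore loses at most $s-\ell+O(\gamma s)$. Summing over the blocks gives
$$D\le2a+O(\gamma ks)=O(a+\gamma b\ell).\qquad∎$$

### B.3 Proof of Theorem 4

A *generator* on $\mathcal V^m$ is a self-adjoint operator $L=\sum_jr_j(I-W_j)$, where $r_j\ge0$ and each *move* $W_j$ is a Markov kernel preserving $\pi^m$. It is positive semidefinite. The kernel $e^{-tL}$ applies the moves at Poisson rates $r_j$ for time $t$. Define the *speed*
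$$v(L)=\frac1m\sum_jr_j\,\mathbb E\,d(X,W_j(X)),\qquad X\sim\pi^m.$$
By stationarity, $e^{-tL}$ moves $X$ by at most $tmv(L)$ edits on average.

Let $\mathrm{gap}(L)$ be the least eigenvalue of $L$ on mean-zero functions, and let $Z_p(L)$ be the trace of $e^{-pL}$ on these functions. For $t\ge0$,
$$Z_{p+t}(L)\le e^{-t\,\mathrm{gap}(L)}Z_p(L). \tag{4}$$

**Lemma 6.** *Let $B\ge3$, $M=mB\ge e^{1000}$, $p\ge1$ and $0<\delta\le1$. Suppose a generator $L_0$ on $\mathcal V^m$ has $Z_p(L_0)\le\delta/(36\log^3B)$. Then some generator $L$ on $\mathcal V^M$ has*
$$v(L)\le v(L_0)+\delta+M^{-1/8},\qquad Z_p(L)\le1,\qquad\mathrm{gap}(L)\ge\frac{\log M}{8p}.$$

*Proof.* View a string as $B$ blocks $x_1,\dots,x_B$ of length $m$.

**Step 1: insertions and deletions.** For $s,u\in[B]$, let $W_{s,u}$ insert $u$ fresh blocks before block $s$ and then keep the first $B$ blocks. Its adjoint deletes up to $u$ blocks starting at $s$ and pads with fresh blocks. Both moves cost at most $2um$ edits.

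Put $\rho=\delta/(8\log B)$, let $L_0^{(t)}$ denote $L_0$ acting on block $t$, and set
$$L'=\sum_{t=1}^BL_0^{(t)}+\rho\sum_{s,u\in[B]}u^{-2}(2I-W_{s,u}-W_{s,u}^*).$$
Then $v(L')\le v(L_0)+4\rho\sum_{u\le B}1/u\le v(L_0)+\delta$.

Let $\psi_i$ be an orthonormal eigenbasis of $L_0$ on mean-zero functions, with eigenvalues $\beta_i$. Take a word $\mathbf i=(i_1,\dots,i_r)$ with $r\ge1$, and positive integers $g=(g_1,\dots,g_r)$ with partial sums $t_h\le B$. Set $t_0=0$. The functions
$$\Psi_{\mathbf i,g}(x)=\prod_{h=1}^r\psi_{i_h}(x_{t_h})$$
form an orthonormal basis of the mean-zero functions on $\mathcal V^M$. Write $f=\sum c_{\mathbf i}(g)\Psi_{\mathbf i,g}$, and put $c_{\mathbf i}(g)=0$ when $\sum_h g_h>B$. The map $\iota:f\mapsto c$ is an isometry into $\bigoplus_{\mathbf i}\ell^2([B]^r)$.

The first sum in $L'$ multiplies $\Psi_{\mathbf i,g}$ by $\sum_h\beta_{i_h}$. For the second sum, every contraction $W$ satisfies
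$$\langle f,(2I-W-W^*)f\rangle\ge\|f-Wf\|^2.$$
If $t_{h-1}<s\le t_h$, the coefficient of $\Psi_{\mathbf i,g}$ in $W_{s,u}f$ is $c_{\mathbf i}(g+ue_h)$, where $e_h$ is the $h$-th unit vector. There are $g_h$ such values of $s$. The quadratic form of the second sum is thus at least
$$\rho\sum_{\mathbf i}\sum_{h=1}^r\sum_{g\in[B]^r}\sum_{u\in[B]}\frac{g_h}{u^2}\big(c_{\mathbf i}(g)-c_{\mathbf i}(g+ue_h)\big)^2. \tag{5}$$

Put $R=(\log B)/\rho$. Partition $[B]$ into consecutive intervals, giving length $\lceil j/R\rceil$ to the interval that starts at $j$ and truncating the last one. There are $J\le1+2R\log B$ intervals, so $J+1\le18\log^3B/\delta$. Let $\Pi$ be the rank-$J$ projection that averages over each interval.

For $j<j'$ in one interval $T$, we have $j/(j'-j)^2\ge R/|T|$. Also, every vector $c$ satisfies
$$\frac1{|T|}\sum_{j<j'\in T}(c(j)-c(j'))^2=\sum_{j\in T}(c(j)-\Pi c(j))^2.$$
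Applying these two facts in each coordinate of (5) gives
$$\langle f,L'f\rangle\ge\langle\iota f,\hat L\iota f\rangle,\qquad \hat L=\bigoplus_{\mathbf i}\sum_{h=1}^r\Big(\beta_{i_h}+(\log B)(I-\Pi)^{(h)}\Big).$$
The trace factors over the coordinates:
$$\mathrm{tr}\,e^{-p\hat L}\le\sum_{r\ge1}\big((J+B^{1-p})Z_p(L_0)\big)^r\le\sum_{r\ge1}2^{-r}=1.$$
By the min–max principle, $Z_p(L')\le1$.

Put $E=(\log M)/(4p)$. The operator $\hat L$ has $N\le e^{pE}=M^{1/4}$ eigenvalues below $E$. Choose corresponding orthonormal eigenvectors that are tensor products of eigenvectors of $\Pi$. Let $F_1,\dots,F_N$ be their images under $\iota^*$. Then $\|F_i\|\le1$, and every mean-zero $f$ satisfies
$$\langle f,L'f\rangle\ge E\Big(\|f\|^2-\sum_{i=1}^N\langle f,F_i\rangle^2\Big). \tag{6}$$

**Step 2: rerandomizing the slow functions.** Choose an integer-valued function $h_i$ with $|h_i-MF_i|\le1$. For $X\sim\pi^M$, (F2) gives $H(h_i(X))\le2\log M$.

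Apply (F3) to the law of $X$ given each value of $h_i(X)$. The average divergence of these laws from $\pi^M$ is $H(h_i(X))$. We obtain $X^*\sim\pi^M$, independent of $h_i(X)$, with $\mathbb E\,d(X,X^*)\le\sqrt{M\log M}$.

Let $Y$ be a conditionally independent copy of $X$ given $X^*$, and let $K_i$ be the kernel from $X$ to $Y$. It is self-adjoint and makes at most $2\sqrt{M\log M}$ edits on average.

Let $P_i$ denote conditional expectation given $h_i$. For mean-zero $f$, independence gives $\mathbb E[P_if(X)\mid X^*]=0$. Therefore
$$\langle f,K_if\rangle=\big\|\mathbb E[f(X)\mid X^*]\big\|^2\le\|f-P_if\|^2,$$
that is, $\langle f,(I-K_i)f\rangle\ge\|P_if\|^2$. Moreover $\|F_i-P_iF_i\|\le1/M$, so $|\langle f,F_i\rangle|\le\|P_if\|+\|f\|/M$. Hence
$$\sum_i\langle f,F_i\rangle^2\le2\sum_i\langle f,(I-K_i)f\rangle+\tfrac12\|f\|^2.$$

Set $L=L'+2E\sum_i(I-K_i)$. By (6), $\mathrm{gap}(L)\ge E/2$. Since $L\succeq L'$, we have $Z_p(L)\le1$. The added speed is at most $4EN\sqrt{(\log M)/M}\le M^{-1/8}$. ∎

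**Iteration.** Let $m_0=\lceil e^{1000}\rceil$ and $m_{j+1}=m_j^2$. Let $L_0$ resample each of $m_0$ tokens at rate $1$. Then $v(L_0)\le1$, and $Z_{p_0}(L_0)\le(\log m_0)^{-5}$ for some constant $p_0\ge1$.

Suppose $Z_{p_j}(L_j)\le(\log m_j)^{-5}$. Apply Lemma 6 with $B=m_j$ and $\delta=1/\log m_j$ to obtain $L_{j+1}$. By (4), the hypothesis holds at level $j+1$ with
$$p_{j+1}=p_j\left(1+\frac{40\log\log m_{j+1}}{\log m_{j+1}}\right).$$
Because $\log m_j\ge1000\cdot2^j$, we have $p_j\le2p_0$ and $v(L_j)\le2$ for all $j$. For $j\ge1$, this gives $\mathrm{gap}(L_j)\ge(\log m_j)/(16p_0)$. With $p=162p_0$, (4) then yields $Z_p(L_j)\le m_j^{-10}$.

**Parts 1 and 2.** Given a large $m$, choose $j\ge1$ with $\sqrt{\log m}<m_j\le\log m$. Then $Z_p(L_j)\le(\log m)^{-5}$, so Lemma 6 applies with $B=\lfloor m/m_j\rfloor$ and $\delta=1$. Fewer than $\log m$ tokens are left over; resample each at rate $\log m$.

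The resulting generator $L$ on $\mathcal V^m$ has speed at most $5$ and gap at least $(\log m)/(16p)$. Take $A=e^{-\varepsilon L/5}$ and $\kappa=1/(80p)$.

**Part 3.** The total rate of $L$ is polynomial in $m$, and in a stationary run the input to every move has the product law. It therefore suffices to simulate each move on such an input to any inverse-polynomial accuracy.

Since $q^{m_j}=m^{O(1)}$, the moves and eigenfunctions of $L_j$ can be stored as tables of polynomial size and precision. Insertions and deletions are immediate. Only the moves $K_i$ from the last application of Lemma 6 remain. We simulate them by estimating conditional probabilities, in the manner of Etesami et al. (2020).

For stored vectors $\phi_h\in\mathbb R^B$, each $F_i$ has the form
$$F_i(x)=\sum_{1\le t_1<\dots<t_r\le B}\ \prod_{h=1}^r\phi_h(t_h-t_{h-1})\,\psi_{i_h}(x_{t_h}).$$
Dynamic programming evaluates this to within $1/(4M)$. We may thus choose $h_i$ to be computed by a polynomial-size circuit.

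Let $\varphi_\alpha(u)$ be the probability that $h_i(X)=\alpha$ given that $X$ begins with $u$. Conditionally on $h_i(X)=\alpha$, the token after $u$ equals $x$ with probability $\pi(x)\varphi_\alpha(ux)/\varphi_\alpha(u)$. The move $K_i$ can be run in two passes.

1. Set $\alpha=h_i(X)$, and draw each $X_t^*$ given $X_{\le t}$ from the coupling in (F3).
2. Draw an independent $\alpha'$ from the law of $h_i(X)$. Using the coupling for $\alpha'$, draw each $Y_t$ given $Y_{<t}$ and $X_t^*$.

Let $\zeta>0$ be small. For each $t$,
$$\Pr[\varphi_{h_i(X)}(X_{\le t})<\zeta]\le\Pr[|h_i(X)|>\zeta^{-1/2}]+(2\zeta^{-1/2}+1)\zeta=O(M\sqrt\zeta).$$
The same bound holds for $Y$. Estimate each required value of $\varphi$ to within $\zeta^3$ by sampling, with total failure probability at most $\zeta$. Outside these exceptional events, each next-token law is known to within $O(\zeta^2)$.

Use the maximal coupling that pairs the two residual distributions independently. It is Lipschitz in its marginals. Each token we condition on has probability $\Omega(\zeta)$, so each draw has error $O(\zeta)$. The move therefore has total error $O(M^2\sqrt\zeta)$ and cost $(M/\zeta)^{O(1)}$. Taking $\zeta$ to be a small enough inverse power of $m$ finishes the proof. ∎

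### B.4 Proof of Theorem 3

Set
$$\varepsilon=\gamma/44,\qquad m=\lfloor n/(b\ell)\rfloor,\qquad k=\lfloor n/m\rfloor\le2b\ell.$$
Take $A,\tilde A$ from Theorem 4, and put
$$\sigma=m^{-\kappa\varepsilon},\qquad\Lambda=\log(1/\sigma),\qquad g_0=\lceil1/(\kappa\varepsilon)\rceil.$$
For large $N_\gamma$, we have $\Lambda\ge\kappa\varepsilon\ell/2\ge2$ and $g_0^2\le m\le\varepsilon n$.

**The editor.** Split $X$ into blocks $X_1,\dots,X_k$ of length $m$ and a remainder. Resample the remainder from the model. For each block, independently draw $G_i\ge1$ with $\Pr[G_i=g]=2^{-g}$. If $G_i<g_0$, apply $\tilde A$ to the block $G_i$ times. Otherwise, resample the block.

Call the result $Y$. Output $Y$ if $d(X,Y)\le\gamma n$, and output $X$ otherwise. This is a polynomial-size $\gamma$-editor, since only $\min(G_i,g_0)$ has to be sampled.

**The term $a$.** If the editor's input is drawn from $\pi^n$ independently of the key, its output is accepted with probability at most $e^{-a}$. Data processing and (F1) give
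$$D\ge(1-e^{-b})a-\log2\ge a/2.$$

It remains to show that $D=\Omega(\varepsilon b\ell)$. We may assume $D\le\varepsilon b\ell$, and hence $mD\le\varepsilon n$.

**A change of measure.** Let $f_i$ be the density of $X_i$ given $(\mathsf{sk},X_{<i})$, with respect to $\pi^m$. Define
$$J_i=\big\lfloor(\log f_i(X_i))^+/\Lambda\big\rfloor.$$
The function $t\log t-t+1$ is nonnegative, and it is at least $(t\log t)/e$ for $t\ge e$. The chain rule for divergence therefore gives
$$\mathbb E\sum_iJ_i\le eD/\Lambda. \tag{7}$$

Let $P$ be the law of $(\mathsf{sk},X,G,Y)$. Let $Q$ be the law obtained by increasing each $G_i$ by $J_i$ before the blocks are edited. The pair $(\mathsf{sk},X)$ has the same law under both, and $Q/P=2^{\sum_iJ_i}$ on the support of $Q$.

**Under $Q$, the edits are usually within budget.** Let $c(x)\in[0,1]$ be the expected distance, divided by $m$, by which a block $x$ is moved under $P$. Theorem 4 and $g_0\ge1/\varepsilon$ give
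$$\mathbb E_{\pi^m}c\le\sum_{g\ge1}2^{-g}g(\varepsilon+m^{-5})\le3\varepsilon.$$
Since $e^c\le1+2c$, (F1) gives $\mathbb E\sum_ic(X_i)\le D+6\varepsilon k$.

Blocks with $J_i=0$ are treated identically under $P$ and $Q$. Every other block costs at most $m$ edits, and by (7) there are at most $3D$ such blocks on average. Including the remainder,
$$\mathbb E_Qd(X,Y)\le m(D+6\varepsilon k)+3mD+m\le11\varepsilon n.$$
Thus $Q[d(X,Y)>\gamma n]\le1/4$.

**Under $Q$, the detector usually rejects.** Condition on $(\mathsf{sk},X_{<i})$, and write $f_i=\sum_{j\ge0}f^{(j)}$ according to the value $j$ of $J_i$. Then $f^{(j)}\le\sigma^{-(j+1)}$ and $\mathbb E_{\pi^m}f^{(j)}\le1$. Hence $\|f^{(j)}\|\le\sigma^{-(j+1)/2}$.

Suppose first that the editor uses $A$ in place of $\tilde A$. Under $Q$, the part $f^{(j)}$ is either resampled or passed through $A$ at least $j+1$ times. The density of $Y_i$ therefore differs from $1$ in $L^2$ by at most
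$$\sum_{j\ge0}\sigma^{j+1}\sigma^{-(j+1)/2}\le2\sqrt\sigma.$$
Its divergence from $\pi^m$ is then at most $4\sigma$.

Replacing $A$ by $\tilde A$ affects only the parts with $j+1<g_0$, and these satisfy $f^{(j)}\le m$. The law of $Y_i$ thus changes by at most $g_0^2m\cdot m^{-5}\le m^{-3}$ in total variation. A change of $\tau\le1/2$ in total variation changes the divergence from $\pi^m$ by at most $O(\tau m)+h_2(\tau)$. Since $\sigma\ge1/m$, the divergence stays below $5\sigma$.

Given $(\mathsf{sk},X_{<i})$, the block $Y_i$ is independent of $Y_{<i}$. Convexity and the chain rule now give, for large $N_\gamma$,
$$\mathrm{KL}\big(Q_{\mathsf{sk},Y}\,\|\,P_{\mathsf{sk}}\times\pi^n\big)\le5k\sigma\le10b\ell e^{-\kappa\varepsilon\ell/2}\le b/8.$$
By soundness, (F1) and $a\ge b\ge6$, the detector accepts $Y$ with $Q$-probability at most $1/4$.

**Returning to $P$.** Put $t=4eD/\Lambda$. By (7), $Q[\sum_iJ_i>t]\le1/4$. So with $Q$-probability at least $1/4$, the string $Y$ is within budget, is rejected, and satisfies $\sum_iJ_i\le t$.

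This event has $P$-probability at least $2^{-t}/4$. By hypothesis, it has $P$-probability at most $e^{-b}$. Hence $t\ge b/2$, and
$$D\ge\frac{b\Lambda}{8e}=\Omega(\gamma b\ell).\qquad∎$$

### B.5 Proof of Theorem 5

**Lower bound.** Fix a key, and let $\alpha_{\mathsf{sk}}$ be the probability that a sample of $\pi^n$ is accepted. Couple $X\sim\mu_{\mathsf{sk}}$ with $X^*\sim\pi^n$ by (F3). Whenever $X^*$ is rejected, $d(X,X^*)>\gamma n$. Thus
$$(1-\alpha_{\mathsf{sk}})\gamma n\le\sqrt{n\,\mathrm{KL}(\mu_{\mathsf{sk}}\|\pi^n)/2}.$$
Square both sides and average over the key. The bound follows from Jensen's inequality and $\mathbb E\alpha_{\mathsf{sk}}\le e^{-a}$.

**Construction.** We use block counts, in the spirit of the majority code of Christ and Gunn (2024). Let $K$ be a large constant, take $\gamma_0\le K^{-2}$, and put
$$r=\lceil(K\gamma)^{-2}\rceil,\qquad h=\lceil\gamma r\rceil,\qquad k=\lfloor n/r\rfloor.$$
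Then $1/K\le h/\sqrt r\le3/K$, $k=\Theta(\gamma^2n)$ and $\gamma n\le2kh$.

Let $N(u)$ count the occurrences of one fixed token in $u$. For a text whose first $k$ blocks of length $r$ are $x_1,\dots,x_k$, define $s(x)=(\lfloor N(x_i)/h\rfloor)_{i\le k}$. Draw the key from the law of $s$ under $\pi^n$. Generate the text from $\pi^n$ conditioned on $s(X)=\mathsf{sk}$.

This scheme is perfectly distortion-free. A probabilistic deterministic automaton generates the text by storing the position and the count in the current block. The detector accepts exactly the strings within distance $\gamma n$ of the automaton's support, which Wagner's (1974) algorithm decides. Worst-case robustness holds by definition.

After centering at an integer, each key entry has mean absolute value at most $K+1$. By (F2), $D=H(\mathsf{sk})=O(k)$.

**Soundness.** Fix $y$, and suppose $d(x,y)\le\gamma n$. An optimal alignment gives cut points $0=t_0\le\dots\le t_k$ in $y$. The distances $d_i$ between $x_i$ and the corresponding pieces of $y$ sum to at most $2kh$.

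Put $o_i=\lfloor(t_i-ir)/h\rfloor$. Then $|o_i-o_{i-1}|\le d_i/h+1$, so the increments of $o$ have $\ell_1$ norm at most $3k$.

The sequence $o$ determines each $t_i$ to within $h$. Together with $y$, it therefore determines $N(x_i)$ to within $d_i+2h$. So $o$ and $y$ determine an integer vector within $\ell_1$ distance $\sum_i(d_i/h+3)\le5k$ of $s(x)$.

At most $2^k\binom{6k}{k}\le2^{7k}$ vectors in $\mathbb Z^k$ have $\ell_1$ norm at most $5k$. Consequently, at most $2^{14k}$ keys accept $y$.

The point probabilities of $N(X_i)$ under the model are $O(r^{-1/2})$. Each key therefore has probability at most $(C/K)^k$, with $C$ independent of $K$. For $K\ge2^{14}eC$, the string $y$ is accepted with probability at most $e^{-k}$. ∎
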